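# Counting Islands: The Exact Consistency Threshold of Island SMC for Power Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Island sequential Monte Carlo (SMC) approximates a language model's sequence-power distribution with $K$ separately resampled islands of $M$ particles, pooled by their normalizing-constant estimates. Zhang et al. (2026) prove that this sampler is consistent as $M\to\infty$ when $K$ and the horizon $H$ are fixed. We determine how many islands it needs when $H$ is much larger than $M$. The answer is governed by the Jensen gap $D=\log Z_H-\mathbb E\log\widehat Z_{1,H}$ of one island, which has order $H/M$. For nondegenerate finite-context models and sufficiently spaced checkpoints, we show that the threshold is $K=e^{(1+o(1))D}$ as $M$ and $H/M$ tend to infinity. Above it, the pooled measure and normalizer are consistent at every step. Below it, consistency fails for both. The threshold is the square root of the island count that makes the normalizer's relative variance small. We also identify the exact error exponent for $\log K$ of order $D$. The results cover unsorted stratified resampling triggered by effective sample size (ESS), with scout proposals chosen from the joint population. The main step shows that an island's accumulated variance is deterministic to first order, outside an event of probability exponentially small in $H$.

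## 1 Introduction

Power sampling draws a response with probability proportional to a power of its model likelihood (Karan & Du, 2025). Power-SMC approximates this target with weighted particles (Azizi et al., 2026). ReSight-SMC divides the particles into islands that never exchange ancestors, and lets a router give some particles alternative *scout* proposals (Zhang et al., 2026). Its main guarantee, Proposition 2 of that paper, says that the pooled measure and the pooled normalizer converge in probability as $M\to\infty$, with $K$ and $H$ fixed.

However, the sampler is run with $M=8$ and $H=1024$. The guarantee does not say whether more islands can compensate when the horizon far exceeds the island size. The standard tool for this question is the second moment of the normalizer, which suggests taking $K\ge e^{CH/M}$. At long horizons that moment is dominated by very rare runs, and it does not locate the point where the sampler stops working.

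We locate that point for the unchanged sampler. This paper makes three contributions:

- We prove that the consistency threshold is $\log K=(1+o(1))D$, whereas a small relative variance requires $\log K\ge(2-o(1))D$. The horizon may grow arbitrarily fast relative to $M$.
- We prove matching upper and lower bounds on the error exponent. For $D\le\log K\le4D$, the error is $\exp\{-(\sqrt{\log K}-\sqrt D)^2+o(D)\}$.
- We prove a self-averaging lemma for repeated stratified resampling. It allows the discrete weights that a finite vocabulary produces.

## 2 Related work

**Guarantees for SMC decoding.** Golowich et al. (2026) bound the total variation error of one SMC output by a multiple of $H/\sqrt M$. They treat a single population with multinomial resampling, under coverage and $\chi^2$ conditions weaker than ours. Talwar et al. (2026) point to rapid ESS collapse in Power-SMC. We study the pooled population of many islands when $H\gg M$.

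**Islands and long horizons.** Machta (2010) pools independent runs by their normalizers. Vergé et al. (2015) compute the bias and variance of island systems at a fixed horizon. Whiteley et al. (2016) discuss averages of independent filters, and Heine & Whiteley (2017) show that their asymptotic variance can grow without bound in time. For one filter, Cérou et al. (2011) bound the normalizer's second moment, and Bérard et al. (2014) prove a lognormal limit when $H/M$ converges. These are the closest precursors. Our threshold depends on tail events of probability $e^{-\Theta(H/M)}$ with $H/M\to\infty$, which neither a second moment nor a weak limit determines.

**Sums of random exponentials.** The shape of our phase diagram is that of the random energy model (Derrida, 1981; Bovier et al., 2002; Ben Arous et al., 2005). It agrees with the sample-size principle of Chatterjee & Diaconis (2018), and one would predict it by treating the islands as independent lognormal variables. Our contribution is to prove it for the particle system and for the normalized measure on trajectories. We borrow $L^r$ estimates for tilted martingales from branching random walks (Biggins, 1992), and the link between free energy and overlap from directed polymers (Comets et al., 2003).

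**Stratified resampling.** Gerber et al. (2019) prove consistency for any particle order. Flenghi & Jourdain (2023) show that fractional parts of cumulative weights determine the asymptotic variance. They treat one resampling step with weights that have an absolutely continuous component, and conjecture the equidistribution needed at later steps. We use the same fractional parts and control them by Gallagher's (1967) large-sieve argument.

## 3 Method

### 3.1 Overview

We attach to each island a positive martingale whose terminal value is its relative normalizer estimate. All its fixed-order moments are governed by one quantity, the sum of its relative conditional variances. We show that this sum concentrates at $2D$. Moments of order between one and two then give the upper bounds. For the lower bounds, we show that concentration of mass on a few islands forces an error in the pooled measure.

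### 3.2 Sequence-power target and island SMC

Fix the prompt and image. Let $p_F$ be a softmax autoregressive model on a finite vocabulary $\mathcal V$, with completed responses padded by a deterministic end-of-sequence (EOS) token. For $1=\beta_0\le\dots\le\beta_H=\alpha$, put
$$\varphi_t(y_{1:t})=p_F(y_{1:t})^{\beta_t},\qquad Z_t=\sum_{y_{1:t}}\varphi_t(y_{1:t}),\qquad \pi_t=\varphi_t/Z_t .$$

Each prefix has a fixed set of *admissible* proposals, all positive on its possible next tokens. This set contains the base proposal $q^F_t\propto p_F(\cdot\mid y_{<t})^{\beta_t}$. Particles start from the empty prefix with weights $1/M$, and $\widehat Z_{k,0}=1$.

At step $t$, the router uses the history $\mathcal F_{t-1}$ of all islands to assign an admissible proposal $q_t^{k,m}$ to each particle. Tokens are drawn conditionally independently, and
$$G_t^{k,m}=\frac{\varphi_t(y^{k,m}_{1:t})}{\varphi_{t-1}(y^{k,m}_{<t})\,q_t^{k,m}(y_t^{k,m})},\qquad
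\widehat Z_{k,t}\,\bar w_t^{k,m}=\widehat Z_{k,t-1}\,\bar w_{t-1}^{k,m}\,G_t^{k,m},\qquad \sum_m\bar w_t^{k,m}=1 .$$

When $t$ is a multiple of $L$, island $k$ resamples if $\mathrm{ESS}=(\sum_m(\bar w_t^{k,m})^2)^{-1}<\rho M$, where $\rho\in(0,1]$. Resampling is stratified. Intervals of lengths $M\bar w_t^{k,m}$ are laid along $[0,M)$ in index order, and an independent uniform point is drawn in each unit cell. The owner of the $j$th point becomes the parent of particle $j$. Weights are then reset to $1/M$.

After step $t$, the pooled estimates are
$$\widehat Z_t=\frac1K\sum_k\widehat Z_{k,t},\qquad
\widehat\pi_t(f)=\frac{1}{K\widehat Z_t}\sum_{k,m}\widehat Z_{k,t}\,\bar w_t^{k,m}f(y_{1:t}^{k,m}).$$

### 3.3 Error measures and assumptions

Define
$$\mathcal E_t=\sup_{\|f\|_\infty\le1}\mathbb E\,|\widehat\pi_t(f)-\pi_t(f)|,\qquad
\mathcal E^Z_t=\mathbb E\,\Big|\frac{\widehat Z_t}{Z_t}-1\Big|,\qquad
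D=\log Z_H-\mathbb E\log\widehat Z_{1,H}.$$
The function $f$ may depend on the whole prefix. Write $\pi_H(y_{1:t})$ for a prefix marginal of the terminal target, and call $h_t(y_{1:t})=\pi_H(y_{1:t})/\varphi_t(y_{1:t})$ the *future value*. Let $B\ge2$ be an integer.

**Assumption 1 (bounded ratios).** For each $t$, any two possible values of $G_t$ are within a factor $B$ of each other. The same holds for $h_t$.

For a fixed model and horizon, the sampler of Zhang et al. has finitely many prefixes and proposals. Assumption 1 then holds automatically for some $B$.

**Assumption 2 (imperfect proposals).** Call step $t$ *noisy* if $\chi^2(\pi_H(\cdot\mid y_{<t})\,\|\,q)\ge1/B$ for every prefix and every admissible $q$. Any $B$ consecutive steps include a noisy step.

For the exact threshold, fix $\delta>0$ and integers $t_0\ge d\ge1$. The *context* of a prefix is its last $d$ tokens. Block $n$ consists of steps $(n-1)L+1,\dots,nL\le H$.

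**Assumption 3 (long-horizon regularity).**

(a) There is no EOS token. Next-token probabilities are at least $\delta$ and depend on the prefix only through its length and context.

(b) We have $\beta_t=\alpha$ for $t\ge t_0$. Outside a deterministic set of $o(H)$ *routed* steps, all particles use the base proposal.

(c) Call a block *ordinary* if all its steps exceed $t_0$ and none is routed. From every starting context, the product $W$ of one particle's increments $G_t$ over an ordinary block satisfies $(\mathbb EW)^2\le(\rho-\delta)\,\mathbb EW^2$.

The fixed exponent ramp and single scout episode of ReSight-SMC satisfy (b). Condition (c) makes the ESS test fire with high probability. For fixed $B$ and $\delta<\rho$, it follows from Assumptions 1 and 2 once $L$ is large enough; see (4).

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B,L,\rho$ and may change between occurrences.

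## 4 Results

### 4.1 Finite-sample bounds

Our two preliminary bounds hold for every island size and every router. Appendix B proves them.

**Proposition 1 (upper bounds).** Under Assumption 1, for all $K,M,H$, all $t\le H$ and all $1<r\le2$,
$$\mathcal E_t+\mathcal E_t^Z\le C\min\left\{\sqrt{\frac{e^{CH/M}-1}{K}},\ \ \frac{K^{1/r-1}}{(r-1)^2}\max_k\Big\|\frac{\widehat Z_{k,H}}{Z_H}\Big\|_r\right\}. \tag{1}$$

The first term extends the familiar second-moment estimate to this sampler. It already implies Proposition 2 of Zhang et al., with rate $O((KM)^{-1/2})$. The second term is the one that reaches the threshold.

**Proposition 2 (collapse).** Under Assumptions 1 and 2, there is $C_0=C_0(B,L,\rho)$ such that $H\ge C_0M\log(2K)$ implies
$$\mathbb E\big[(\widehat Z_H/Z_H)^{1/2}\big]\le e^{-cH/M}\qquad\text{and}\qquad\frac1H\sum_{t=1}^H\mathcal E_t\ge c .$$

### 4.2 The exact threshold

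These bounds leave a gap between $K=e^{cH/M}$ and $K=e^{CH/M}$. Our main result closes it. Define
$$J(\theta)=\begin{cases}0,&0<\theta\le1,\\ (\theta-1)^2,&1\le\theta\le2,\\ \theta^2/2-1,&\theta\ge2.\end{cases}$$

**Proposition 3 (threshold and error exponent).** Consider a sequence of models and samplers satisfying Assumptions 1–3, with $\mathcal V,\alpha,B,L,\rho,\delta,d,t_0$ fixed. Suppose that $M\to\infty$ and $H/M\to\infty$. Then $D\asymp H/M$. If also
$$\frac{\log K}{D}\to\theta^2\qquad\text{for some }\theta\in(0,\infty),$$
the following statements hold.

**Statement 1 (exact error).** Both $\mathcal E_H$ and $\max_{t\le H}\mathcal E_t$ equal $\exp\{-(J(\theta)+o(1))D\}$.

**Statement 2 (consistency).** If $\theta>1$, then $\max_{t\le H}(\mathcal E_t+\mathcal E^Z_t)\le\exp\{-(J(\theta)+o(1))D\}\to0$.

**Statement 3 (inconsistency).** If $\theta<1$, then
$$\frac{\widehat Z_H}{Z_H}=\exp\{-((1-\theta)^2+o_{\mathsf P}(1))D\}\qquad\text{and}\qquad\liminf\frac1H\sum_{t=1}^H\mathcal E_t\ge c(1-\theta)^2 .$$

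**Statement 4 (variance).** $\operatorname{Var}(\widehat Z_H/Z_H)=\exp\{(2-\theta^2+o(1))D\}$.

The proof occupies Appendices C and D. Table 1 lists the resulting regimes.

*Table 1: Regimes of pooled island SMC. Errors are exact up to a factor $e^{o(D)}$.*

| Limit of $\log K/D$ | Consistent at all steps | Relative variance of $\widehat Z_H$ | Error $\mathcal E_H$ |
|---|---|---|---|
| $(0,1)$ | no | diverges | $1$ |
| $(1,2)$ | yes | diverges | $e^{-(\sqrt{\log K}-\sqrt D)^2}$ |
| $(2,4]$ | yes | vanishes | $e^{-(\sqrt{\log K}-\sqrt D)^2}$ |
| $[4,\infty)$ | yes | vanishes | $e^{D}/\sqrt K$ |

### 4.3 A two-token example

Take $\alpha=2$, $L=32$ and $\rho=1/2$, as in ReSight-SMC. Let binary tokens come in independent pairs. The first token of a pair is fair. The second has law $(0.9,0.1)$ after a 0 and is fair after a 1.

Under the base proposal, a pair has weight proportional to $0.82$ or $0.5$ with equal probability. Its relative variance is $\chi=(8/33)^2$. Since $(1+\chi)^{16}\approx2.494>2$, condition (c) holds.

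The future value is constant at checkpoints, so only propagation contributes to the variance sum of Appendix A. Starting from equal weights, a block contributes $(1+o_{\mathsf P}(1))M^{-1}\sum_{j=0}^{15}\chi(1+\chi)^j$. By (6),
$$D\sim\frac{(1+\chi)^{16}-1}{64}\cdot\frac HM\approx0.0233\,\frac HM .$$
Consistency therefore extends to $H\approx42.9\,M\log K$, although the relative variance diverges beyond $H\approx21.4\,M\log K$.

## 5 Discussion

### 5.1 From trajectories to answers

The second stage of ReSight-SMC samples an answer from $\widehat q\propto\widehat\mu^{\gamma}$, where $\gamma\ge1$ and $\widehat\mu$ is the answer marginal of $\widehat\pi_H$. Let $q$ and $\mu$ be the exact counterparts, and suppose there are $A$ possible answers. Since $\sum_a\mu(a)^\gamma\ge A^{1-\gamma}$,
$$\mathbb E\|\widehat q-q\|_{\rm TV}\le\frac{\sum_a\mathbb E|\widehat\mu(a)^\gamma-\mu(a)^\gamma|}{\sum_a\mu(a)^\gamma}\le\gamma A^{\gamma}\mathcal E_H .$$
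For fixed $A$ and $\gamma$, our upper bounds thus carry over to the two-stage sampler.

### 5.2 Limitations

The exact constant requires $M\to\infty$ and Assumption 3. For fixed $M$ or unrestricted routing, we locate the critical $\log K$ only up to constant factors. We do not decide consistency at $\theta=1$.

For $\theta<1$, the normalizer fails at the terminal step, while the constant lower bound on $\mathcal E_t$ is an average over steps. At the terminal step alone we prove $\mathcal E_H=e^{-o(D)}$. The lower bounds concern the weighted population and say nothing about the law of a single output or about benchmark accuracy. We have not tested the assumptions on a trained model.

## 6 Conclusion

The consistency guarantee for island SMC extends to horizons far longer than the island size. Under our assumptions it requires $e^{(1+o(1))D}$ islands, where $D$ is the Jensen gap of one island. The same quantity determines the error exponent above the threshold and the normalizer's underestimate below it.

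## Appendix A. Island martingales

Split step $t$ into a propagation move ending at time $t-\frac12$ and a resampling move ending at time $t$. The second move does nothing when no resampling occurs. For $s\in\{0,\frac12,\dots,H\}$, write $s^-=s-\frac12$ and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$.

Define the *value* of a particle with current prefix $y^{k,m}$, and the value of its island, by
$$x_s^{k,m}=\widehat Z_{k,s}\,\bar w_s^{k,m}\,h_{\lceil s\rceil}(y^{k,m}),\qquad X_{k,s}=\sum_mx_s^{k,m}.$$
Then $X_{k,0}=1$ and $X_{k,H}=\widehat Z_{k,H}/Z_H$. Propagation with proposal $q$ multiplies a particle's value by
$$\zeta=G_t\,\frac{h_t(y_{1:t})}{h_{t-1}(y_{<t})}=\frac{\pi_H(y_t\mid y_{<t})}{q(y_t)} . \tag{2}$$
This factor has mean one, so Assumption 1 gives $\zeta\in[B^{-2},B^2]$. Its variance is at least $1/B$ at a noisy step.

Resampling gives a particle $M\bar w$ children on average. Hence the total value of any particle's descendants is a martingale, and so is $X_k$.

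After a checkpoint, $\mathrm{ESS}\ge\rho M$. Each propagation multiplies a normalized weight by at most $B$. Therefore, at all times,
$$\sum_m\big(x_s^{k,m}/X_{k,s}\big)^2\le B^2\sum_m(\bar w^{k,m}_s)^2\le\frac{B^{2L+2}}{\rho M}. \tag{3}$$

Under Assumption 2, the product of the factors (2) over an ordinary block has mean one and second moment at least $(1+1/B)^{\lfloor L/B\rfloor}$. That product is $W$ times a ratio of future values, so
$$\mathbb EW^2/(\mathbb EW)^2\ge B^{-2}(1+1/B)^{\lfloor L/B\rfloor}. \tag{4}$$

Put
$$R_{k,s}=X_{k,s}/X_{k,s^-},\qquad v_{k,s}=\mathbb E_{s^-}(R_{k,s}-1)^2,\qquad V_{k,s}=\sum_{s'\le s}v_{k,s'} .$$

**Lemma 1 (one move).** Under Assumption 1, $R_{k,s}\in[B^{-2},B^2]$ and $v_{k,s}\le C/M$. At the propagation move of a noisy step, $v_{k,s}\ge1/(BM)$. For fixed $p>0$,
$$\log\mathbb E_{s^-}R_{k,s}^p=\tfrac12p(p-1)\,\omega\,v_{k,s},\qquad-\mathbb E_{s^-}\log R_{k,s}=\tfrac12\,\omega\,v_{k,s}.$$
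Each occurrence of $\omega$ denotes a possibly different random factor with $C_p^{-1}\le\omega\le C_p$ and $|\omega-1|\le C_pM^{-1/2}$.

*Proof.* Condition on $\mathcal F_{s^-}$. Then $R-1=\sum_m\xi_m$, with independent centered summands. For propagation, $\xi_m=(x^m/X)(\zeta_m-1)$. For resampling, $\xi_m$ is the centered future value of the $m$th child divided by $M\sum_j\bar w^jh(y^j)$.

In both cases $|\xi_m|\le b_m$ for constants with $\sum b_m^2\le C/M$, by (3) and Assumption 1. Thus $v\le C/M$. The range of $R$ follows because $R$ is a weighted average of numbers in $[B^{-2},B^2]$. The lower bound on $v$ follows from $\sum_m(x^m/X)^2\ge1/M$.

Next,
$$\mathbb E(R-1)^4\le3v^2+v\max_mb_m^2\le Cv/M,$$
so Cauchy–Schwarz gives $\mathbb E|R-1|^3\le Cv/\sqrt M$. Taylor's formula gives
$$R^p=1+p(R-1)+\tfrac12p(p-1)(R-1)^2\widetilde R^{\,p-2}$$
with $\widetilde R$ between $1$ and $R$. The last factor is bounded above and below, and differs from one by at most $C_p|R-1|$.

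Take expectations. For $a=\mathbb ER^p$, the ratio $\log a/(a-1)$ is bounded above and below and equals $1+O(1/M)$. This proves the first identity. The same expansion of $\log R$ proves the second. ∎

Define the mean-one martingale $X^{(p)}_{k,s}=\prod_{s'\le s}R_{k,s'}^p/\mathbb E_{s'^-}R_{k,s'}^p$. Summing Lemma 1 over moves gives
$$X_{k,s}^p=X_{k,s}^{(p)}\exp\{\tfrac12p(p-1)\,\omega V_{k,s}\}, \tag{5}$$
$$2D=\omega\,\mathbb EV_{1,H},\qquad cH/M\le V_{k,H}\le CH/M . \tag{6}$$
The lower bound in (6) requires Assumption 2 and $H\ge B$. It gives $D\asymp H/M$.

**Lemma 2 (pooling).** Let $N_1,\dots,N_K$ be martingales started at zero, whose increments at each move are conditionally independent. For $1<r\le2$,
$$\Big\|\frac1K\sum_kN_{k,s}\Big\|_r\le(r-1)^{-2}K^{1/r-1}\max_k\|N_{k,s}\|_r .$$

*Proof.* Let $[N]$ denote the sum of the squared increments of a martingale $N$ started at zero. Burkholder's (1988) inequality states that, for $1<r\le2$,
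$$(r-1)\|[N]^{1/2}\|_r\le\|N\|_r\le(r-1)^{-1}\|[N]^{1/2}\|_r .$$
Reveal the increments of each move one island at a time. By conditional independence, this produces a martingale with terminal value $\sum_kN_{k,s}$ and squared-increment sum $\sum_k[N_k]$. Apply the right inequality to it, use $(\sum_k[N_k])^{r/2}\le\sum_k[N_k]^{r/2}$, and apply the left inequality to each $N_k$. ∎

## Appendix B. Finite-sample bounds

### B.1 Proof of Proposition 1

Fix $t$ and $\|f\|_\infty\le1$, and set $g=f/(Z_th_t)$. Since $Z_t\pi_t(h_t)=1$, we have $|g|\le B$. For $j\le t$, let $g_j(y_{1:j})$ be the conditional mean of $g$ under $\pi_H$ given $y_{1:j}$.

By (2) and the unbiasedness of resampling,
$$N_{k,s}=\sum_mx_s^{k,m}g_{\lceil s\rceil}(y^{k,m})-\pi_t(f),\qquad s\le t,$$
is a martingale started at zero. Its pooled terminal value is
$$\frac1K\sum_kN_{k,t}=\frac{\widehat Z_t}{Z_t}\widehat\pi_t(f)-\pi_t(f)=:e(f).$$
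We have $\widehat\pi_t(f)-\pi_t(f)=e(f)-\widehat\pi_t(f)e(1)$, so it suffices to bound $\mathbb E|e(f)|$ uniformly in $f$.

First, $|N_{k,t}|\le BX_{k,t}+1$, which gives $\|N_{k,t}\|_r\le2B\|X_{k,H}\|_r$. Lemma 2 yields the second bound in (1).

Next, (3) and conditional independence show that an increment of $N_k$ has conditional variance at most $CX_{k,s^-}^2/M$. Also $\mathbb EX_{k,s}^2\le(1+C/M)^{2s}$. Summing gives $\mathbb EN_{k,t}^2\le C(e^{CH/M}-1)$. Different islands' martingales are orthogonal, so the first bound follows. ∎

### B.2 Concentrated island mass forces error

Put $\bar X_s=K^{-1}\sum_kX_{k,s}$, and define the *overlap* $I_s=\sum_kX_{k,s}^2/(\sum_kX_{k,s})^2$.

**Lemma 3 (lower bounds).** Under Assumptions 1 and 2, for integers $0\le s\le H-BM$,
$$\mathcal E_{s+BM}\ge c\,\mathbb E\sqrt{I_s}-Ce^{-cs}. \tag{7}$$
Moreover,
$$-\mathbb E\log\bar X_H\le C+\frac CM\sum_{t=1}^H\mathcal E_t . \tag{8}$$

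*Proof.* **(a) Some families become heavy.** Let $t=s+BM$. A *family* consists of the descendants of one particle present at time $s$. Let $U$ be the sum of the squared values of all $KM$ families. This process is a submartingale.

At a noisy step, the conditional mean increment of $U$ is at least
$$B^{-1}\sum_{k,m}(x^{k,m})^2\ge(BM)^{-1}\sum_kX_k^2 .$$
There are at least $M$ noisy steps between $s$ and $t$, and each $X_k^2$ is a submartingale. Hence $\mathbb E_sU_t\ge B^{-1}\sum_kX_{k,s}^2$.

On the other hand, $U_t\le\sum_kX_{k,t}^2$, and Lemma 1 gives $\mathbb E_sX_{k,t}^4\le CX_{k,s}^4$. Minkowski's inequality yields $\mathbb E_sU_t^2\le C(\sum_kX_{k,s}^2)^2$.

Apply the Paley–Zygmund inequality to $U_t$, and Markov's inequality with a sufficiently large constant to $\bar X_t/\bar X_s$. With conditional probability at least $c$,
$$U_t/(K\bar X_t)^2\ge cI_s .$$

Let $\widehat\nu$ and $\nu$ be the marginals of $\widehat\pi_t$ and $\pi_t$ on the first $s$ tokens. Each family lies in one atom of $\widehat\nu$. Its pooled mass is at least $B^{-1}$ times its share of the total value. Thus $\mathbb E\|\widehat\nu\|_{\ell^2}\ge c\,\mathbb E\sqrt{I_s}$.

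**(b) The target has small atoms.** At a noisy step, every token $y^*$ satisfies
$$B^{-1}\le\mathbb E_q(\zeta-\zeta(y^*))^2\le B^4q(y_t\ne y^*)\le B^6\pi_H(y_t\ne y^*\mid y_{<t}).$$
Also $\pi_t(y_{1:t})\le B\pi_H(y_{1:t})$. Therefore $\|\nu\|_{\ell^2}^2\le\max\nu\le B(1-B^{-7})^{\lfloor s/B\rfloor}$.

Let $f$ assign independent random signs to prefixes of length $s$. Averaging over $f$ and using Khintchine's inequality gives $\mathcal E_t\ge c\,\mathbb E\|\widehat\nu-\nu\|_{\ell^2}$. This proves (7).

**(c) Summing the overlap.** The ratio $\bar X_s/\bar X_{s^-}$ lies in $[B^{-2},B^2]$. It has conditional mean one and conditional variance at most $CI_{s^-}/M$. Its logarithm therefore has conditional mean at least $-CI_{s^-}/M$. Since $I_{t+1/2}\le B^8I_t$,
$$-\mathbb E\log\bar X_H\le\frac CM\sum_{t=0}^{H-1}\mathbb EI_t .$$
For $t\le H-BM$, use $I_t\le\sqrt{I_t}$ and (7). Bound each of the at most $BM$ remaining terms by one. This proves (8). ∎

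### B.3 Proof of Proposition 2

For $0<p<1$, subadditivity gives
$$\mathbb E\bar X_s^p\le K^{1-p}\max_k\mathbb EX_{k,s}^p . \tag{9}$$
Take $p=1/2$ and use (5) and (6). Then $\mathbb E\bar X_H^{1/2}\le\sqrt K\,e^{-cH/M}$, which proves the first claim when $C_0$ is large. Jensen's inequality now gives $-\mathbb E\log\bar X_H\ge cH/M$. The second claim follows from (8), after enlarging $C_0$. ∎

## Appendix C. Self-averaging under stratified resampling

The variance of a stratified resampling move depends on the order of the particles, and that order carries information from the distant past. We show that its influence is negligible. Recent families evolve almost independently of their arrangement, and few strata meet more than one family.

**Lemma 4 (self-averaging).** In the setting of Proposition 3, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, eventually along the sequence,
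$$\max_k\Pr\big(|V_{k,H}-2D|>\varepsilon D\big)\le e^{-c_\varepsilon H}.$$

*Proof.* Fix an island and drop its index. Consider a run of $\ell=\ell_1+\ell_2$ consecutive ordinary blocks, where $\ell_1$ is a positive multiple of $d$ and $\ell_2\ge2B$. Condition on the history at the start of the run.

We hold $\ell_1,\ell_2$ fixed while $M\to\infty$. Every $o(1)$ and $o_{\mathsf P}(1)$ in steps (a)–(f) is uniform over the model, the position of the run and the starting history. Constants $c,C$ may now depend on all fixed parameters of Proposition 3, but not on $\ell_1,\ell_2$.

In an ordinary block,
$$G_t=\sum_{y_t}p_F(y_t\mid y_{<t})^\alpha,\qquad h_t(y_{1:t})=Z_H^{-1}\sum_{y_{t+1:H}}p_F(y_{t+1:H}\mid y_{1:t})^\alpha .$$
Each depends on its prefix only through the context. A particle's *segment* is its starting context together with its $L$ new tokens. Given their starting contexts, the segments are independent. The block weight $W\in[c,1]$ is a function of the segment, and Assumption 3(c) gives $\operatorname{Var}W\ge c$. In formulas involving only ratios of future values, we rescale $h_t$ to lie in $[1/B,1]$.

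**(a) The ESS test fires.** Let $\bar w_i$ be the weights entering a block, so $\sum\bar w_i^2\le1/(\rho M)$. Put $a_i=\mathbb EW_i/\mathbb EW_i^2$, with expectations conditional on the start of the block. Chebyshev's inequality gives
$$\sum_i\bar w_iW_i=\sum_i\bar w_ia_iW_i^2+o_{\mathsf P}(1),\qquad\frac1M\sum_ia_i^2W_i^2\le\rho-\delta+o_{\mathsf P}(1).$$
By Cauchy–Schwarz,
$$\Big(\sum_i\bar w_ia_iW_i^2\Big)^2\le\sum_i\bar w_i^2W_i^2\cdot\sum_ia_i^2W_i^2 .$$
Since $\sum\bar w_iW_i\ge c$, it follows that $\mathrm{ESS}/M\le\rho-\delta+o_{\mathsf P}(1)$.

We may therefore force resampling at every checkpoint of the run. The modified system agrees with the original with probability $1-o(1)$, and Appendix A applies to both.

**(b) The context histogram forgets its start.** Let $\eta$ be the weighted histogram of contexts entering block $n$. Define
$$Q_n(\kappa,\kappa')=\mathbb E\big[W\,\mathbf 1\{\text{end in }\kappa'\}\mid\text{start in }\kappa\big],\qquad\Phi_n(\eta)=\frac{\eta Q_n}{\eta Q_n\mathbf 1}.$$
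Apply Chebyshev's inequality to propagation and then to resampling. The outgoing histogram is $\Phi_n(\eta)+o_{\mathsf P}(1)$, and the maps $\Phi_n$ are uniformly Lipschitz.

A product of $d$ consecutive matrices $Q_n$ has all entries in $[c,1]$. By Birkhoff's (1957) theorem, such a matrix has image of bounded diameter in Hilbert's projective metric and contracts that metric by a factor bounded away from one. After $\ell_1$ blocks, the histogram $\eta$ thus satisfies
$$\|\eta-\eta^*\|_1\le Ce^{-c\ell_1}+o_{\mathsf P}(1), \tag{10}$$
where $\eta^*$ is the deterministic image of the uniform law under these $\ell_1$ maps.

**(c) Family offsets equidistribute.** At the end of the first $\ell_1$ blocks, let each particle found a family. Stratified resampling preserves order, so each family occupies consecutive indices.

The *type* of a family at a checkpoint is its ordered list of contexts, possibly empty. Its *marked type* $\tau_m$ just before the next resampling is its ordered list of segments. A particle has at most $C$ children. Over $\ell_2$ blocks, both kinds of type therefore range over finite sets independent of $M$.

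Fix one of these blocks and condition on its start. Let $\nu'$ be the empirical law of the $M$ marked types. Put $S=\sum_iW_i$ and $z=M/S\in[1,C]$. Let $S_m$ be the total weight of the particles preceding family $m$. On the resampling line $[0,M)$, this family starts at $zS_m$. Call $u_m=zS_m\bmod1$ its *offset*.

We claim that
$$\frac1M\sum_mF(\tau_m,z,u_m)=\sum_\tau\nu'(\tau)\int_0^1F(\tau,z,u)\,du+o_{\mathsf P}(1). \tag{11}$$
Here $F$ is any function that is bounded and Lipschitz in $u\in\mathbb R/\mathbb Z$, with bounds independent of $M$ and $z$, and is constant in $u$ for the empty type.

To prove this, reveal the segments of all but the last $\lceil\sqrt M\rceil$ particles. Fix a nonempty marked type $\tau$ and an integer $j\ne0$. Set
$$T(\lambda)=\frac1M\sum_me^{2\pi\mathrm ij\lambda S_m},$$
where the sum runs over the fully revealed families of marked type $\tau$. The function $T$ is determined by the revealed data. Its frequencies $jS_m$ are $c$-separated and have absolute value at most $|j|M$.

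The inequality of Montgomery & Vaughan (1974) states that, for $\Delta$-separated real frequencies $f_m$ and any interval $\mathcal I$,
$$\int_{\mathcal I}\Big|\sum_mb_me^{2\pi\mathrm if_m\lambda}\Big|^2d\lambda\le(|\mathcal I|+\Delta^{-1})\sum_m|b_m|^2 .$$
On any interval of length at most $C$, it gives $\int|T|^2\le C/M$ and $\int|T'|^2\le Cj^2M$.

Cover the range of $z$ by consecutive intervals $\mathcal I\subset[1,\infty)$ of length $1/M$. The fundamental theorem of calculus and Cauchy–Schwarz give
$$\sum_{\mathcal I}\sup_{\mathcal I}|T|^2\le M\int|T|^2+2\int|TT'|\le C|j| .$$

The event $z\in\mathcal I$ confines $S=M/z$ to an interval of length at most one. The unrevealed weights are independent and bounded, with variances at least $c$. By the Berry–Esseen theorem, this event has conditional probability at most $CM^{-1/4}$. Hence
$$\mathbb E|T(z)|^2\le C|j|M^{-1/4}.$$

At most $\lceil\sqrt M\rceil$ nonempty families are not fully revealed. Thus $M^{-1}\sum_m\mathbf 1\{\tau_m=\tau\}e^{2\pi\mathrm iju_m}=o_{\mathsf P}(1)$. Fejér means approximate $F(\tau,z,\cdot)$ uniformly in $\tau$ and $z$, with bounded coefficients. This proves (11).

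**(d) The type law evolves deterministically.** Let $\nu$ be the empirical law of types entering a block. Its mean list length is one. Families propagate independently, so $\nu'$ is a fixed linear image of $\nu$, up to $o_{\mathsf P}(1)$. Moreover, $1/z$ is the $\nu'$-mean of a family's total weight.

Given the segments, the law of a family's new type depends only on $(\tau_m,z,u_m)$. It is Lipschitz in $(z,u)$ in total variation. Indeed, the resampling points have intensity one, so moving the interval endpoints changes the offspring counts with probability at most the total distance moved.

Changing one resampling point changes at most two family types. By the Efron–Stein inequality, each new type frequency has conditional variance $O(1/M)$. Apply (11) to its conditional mean. The outgoing type law is then
$$\Psi_n(\nu)+o_{\mathsf P}(1),$$
where the deterministic map $\Psi_n$ propagates each type and resamples it with a uniform offset. This map preserves mean length one, and its Lipschitz constant is bounded in terms of $\ell_2$.

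The initial types are one-letter lists with law $\eta$. By induction, the marked-type law in the last block is a deterministic Lipschitz function of $\eta$, up to $o_{\mathsf P}(1)$.

**(e) The type law nearly determines the variance.** Let $n$ index the last block of the run, and let $v^{(n)}$ be the sum of $v_s$ over its moves. At the propagation move of step $t$,
$$Mv_{t-1/2}=\frac{M^{-1}\sum_i(W_i^{<t}h_{t-1}^i)^2\operatorname{Var}(\zeta_i\mid\mathcal F_{t-1})}{\big(M^{-1}\sum_iW_i^{<t}h_{t-1}^i\big)^2},$$
where $W_i^{<t}$ is the weight accumulated within the block. This is a Lipschitz function of $\nu'$.

For the resampling move, let $h(a)$ be the future value of the owner of $a\in[0,M)$, and let $\bar h\ge1/B$ be its average. Summing the variances of the unit cells gives
$$Mv_{nL}=\frac1{2M\bar h^2}\iint\mathbf 1\{\lfloor a\rfloor=\lfloor b\rfloor\}\,(h(a)-h(b))^2\,da\,db .$$
The average $\bar h$ is a Lipschitz function of $\nu'$. Pairs $(a,b)$ inside family $m$ contribute to the integral a bounded function of $(\tau_m,z,u_m)$ that is Lipschitz in $(z,u)$. Equation (11) applies to their sum.

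Let $N$ be the number of nonempty families entering the last block. At most $N$ cells meet two or more families, so the remaining pairs contribute at most $B^2N/M$. Consequently,
$$|Mv^{(n)}-\Sigma_n(\eta)|\le B^2N/M+o_{\mathsf P}(1) \tag{12}$$
for a deterministic function $\Sigma_n$, whose supremum and Lipschitz constant are at most some $C_{\ell_2}$.

**(f) Few families survive.** Let $s_0$ be the time at which the families are founded. Multiply all values by $M/X_{s_0}$, and let $Y_s$ be the resulting value of one family. This is a nonnegative martingale with $Y_{s_0}\le B$.

For $\Lambda\ge1$, stop when $Y_s>\Lambda$ or $X_s/X_{s_0}\notin[\frac12,2]$. Doob's inequalities bound the probability of stopping during the run by $B/\Lambda+o(1)$.

Because resampling is forced, every weight is within a factor $B^L$ of $1/M$. Up to and including the stopping time, each particle's rescaled value therefore lies in $[c,C]$. A family's size grows by at most a factor $C$ per move. The stopped martingale is thus bounded by $C\Lambda$. Its mean is at most $B$, so its second moment is at most $C\Lambda$.

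Before stopping, each noisy step at which the family is nonempty adds conditional variance at least $c$. At least $c\ell_2$ noisy steps lie between $s_0$ and the last block. The family therefore enters that block nonempty and unstopped with probability at most $C\Lambda/\ell_2$. Taking $\Lambda=\sqrt{\ell_2}$ gives
$$\mathbb EN/M\le C\ell_2^{-1/2}+o(1). \tag{13}$$

**(g) Concentration over the horizon.** Set $\sigma_n=\Sigma_n(\eta^*)$. This number is deterministic and is the same for all islands. Since $Mv^{(n)}$ is bounded, (10), (12) and (13) give, for the original sampler,
$$\mathbb E_{(n-\ell)L}\,|Mv^{(n)}-\sigma_n|\le C\ell_2^{-1/2}+C_{\ell_2}e^{-c\ell_1}+o(1).$$
Given $\epsilon>0$, choose $\ell_2$ and then $\ell_1$ so that the right side is eventually at most $\epsilon$.

All but $o(H)$ steps belong to blocks that end a run of $\ell$ ordinary blocks. The other steps contribute $o(H)$ to $MV_{k,H}$. Split the qualifying blocks into $\ell$ residue classes, and apply the Azuma–Hoeffding inequality to $|Mv^{(n)}-\sigma_n|$ within each class. Eventually,
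$$\Pr\Big(\Big|MV_{k,H}-\sum_n\sigma_n\Big|>3\epsilon H\Big)\le e^{-c_\epsilon H}\qquad\text{for every }k .$$

By boundedness, also $|M\,\mathbb EV_{1,H}-\sum_n\sigma_n|\le4\epsilon H$ eventually. Finally, (6) gives $2D=(1+o(1))\mathbb EV_{1,H}$ and $D\ge cH/M$. Taking $\epsilon$ to be a small multiple of $\varepsilon$ completes the proof. ∎

## Appendix D. Proof of Proposition 3

Throughout, $s$ is either $H$ or $H-BM$. Since $0\le V_{k,H}-V_{k,s}\le C$ and $D\to\infty$, Lemma 4 also holds for $V_{k,s}$. We repeatedly use $D=o(H)$, which follows from $M\to\infty$.

**(a) Moments.** For fixed $p,r>0$, we claim that, uniformly in $k$,
$$\mathbb E\big[(X^{(p)}_{k,s})^r\big]=\exp\{(p^2r(r-1)+o(1))D\}. \tag{14}$$
Apply (5) with exponents $p$ and $pr$. This gives
$$(X_{k,s}^{(p)})^r=X_{k,s}^{(pr)}\exp\{(\tfrac12p^2r(r-1)+O(M^{-1/2}))V_{k,s}\}.$$
In particular, every fixed positive moment of these martingales is $e^{O(D)}$.

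On the event $|V_{k,s}-2D|\le\varepsilon D$, the exponential factor equals $\exp\{(p^2r(r-1)+O(\varepsilon)+o(1))D\}$. By Cauchy–Schwarz and Lemma 4, the complementary event contributes at most $e^{O(D)-c_\varepsilon H/2}$ to the means of $(X_{k,s}^{(p)})^r$ and $X_{k,s}^{(pr)}$. That contribution is smaller than every fixed power of $e^{-D}$. Since $\mathbb EX_{k,s}^{(pr)}=1$, letting $\varepsilon\downarrow0$ proves (14).

Note that $X^{(1)}=X$. Orthogonality gives $\operatorname{Var}\bar X_H=K^{-2}\sum_k(\mathbb EX_{k,H}^2-1)$, so (14) proves **Statement 4**.

**(b) Upper bounds.** Suppose $\theta>1$. Insert (14) with $p=1$ into the second bound in (1). For fixed $1<r\le2$,
$$\max_t(\mathcal E_t+\mathcal E_t^Z)\le\exp\{((r-1)(1-\theta^2/r)+o(1))D\}.$$
At $r=\min\{\theta,2\}$, the coefficient of $D$ is $-J(\theta)$. This proves **Statement 2**. It also gives the upper bound in Statement 1, which is trivial for $\theta\le1$.

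**(c) The heaviest island.** Let $0<p<\theta$. Lemma 2 and (14) give
$$\Big\|\frac1K\sum_kX_{k,s}^{(p)}-1\Big\|_r\le\exp\{((r-1)(p^2-\theta^2/r)+o(1))D\}.$$
This tends to zero when $r>1$ is close enough to one.

Since $\log K=o(H)$, Lemma 4 and a union bound give $\max_k|V_{k,s}-2D|=o_{\mathsf P}(D)$. Equation (5) now yields
$$\sum_kX_{k,s}^p=\exp\{(\theta^2+p(p-1)+o_{\mathsf P}(1))D\}. \tag{15}$$

For $0<p<p'<\theta$, it follows that
$$\max_kX_{k,s}\ge\left(\frac{\sum_kX_{k,s}^{p'}}{\sum_kX_{k,s}^{p}}\right)^{1/(p'-p)}=\exp\{(p+p'-1+o_{\mathsf P}(1))D\}.$$
Let $p,p'\uparrow\theta$ and divide by $K$. For every $\theta>0$,
$$K^{-1}\max_kX_{k,s}\ge\exp\{-((\theta-1)^2+o_{\mathsf P}(1))D\}. \tag{16}$$

**(d) Below the threshold.** Suppose $\theta<1$. Equations (9) and (14) give
$$\mathbb E\bar X_s^\theta\le K^{1-\theta}e^{(\theta(\theta-1)+o(1))D}=\exp\{-(\theta(1-\theta)^2+o(1))D\}. \tag{17}$$
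Markov's inequality bounds $\bar X_s$ from above, and (16) bounds it from below. Together they give
$$\bar X_s=\exp\{-((1-\theta)^2+o_{\mathsf P}(1))D\}. \tag{18}$$

By Jensen's inequality, (17) also gives $-\mathbb E\log\bar X_H\ge((1-\theta)^2+o(1))D$. Insert this into (8), and use $D\ge cH/M\to\infty$. This proves **Statement 3**.

**(e) Matching lower bounds.** Take $s=H-BM$. We have
$$\sqrt{I_s}=\frac{(\sum_kX_{k,s}^2)^{1/2}}{K\bar X_s}\ge\frac{\max_kX_{k,s}}{K\bar X_s},$$
and $\bar X_s=O_{\mathsf P}(1)$ because its mean is one. There are three cases:

- If $\theta<1$, combine (16) with (18).
- If $1\le\theta\le2$, use (16).
- If $\theta>2$, use (15) with $p=2$.

In each case $\sqrt{I_s}\ge\exp\{-(J(\theta)+o_{\mathsf P}(1))D\}$. Hence $\mathbb E\sqrt{I_s}\ge\exp\{-(J(\theta)+o(1))D\}$.

The term $Ce^{-cs}$ in (7) is negligible, because $s\sim H$ and $D=o(H)$. Therefore
$$\max_{t\le H}\mathcal E_t\ge\mathcal E_H\ge\exp\{-(J(\theta)+o(1))D\}.$$
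Together with (b), this proves **Statement 1**. ∎
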